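\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\title{A Sharp Bound on Relative Jumps for Projected Solutions of Quasi-Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018 Cotrina and Z\'u\~niga gave an existence theorem for projected solutions of quasi-equilibrium problems in Euclidean $\R^n$. It requires the maps of feasible points and of improving points to be lower semicontinuous. We determine how far these maps may jump. Suppose that each point $y$ of the value at $z$ is approached by the nearby values only up to an error $\lambda\|y-z\|$, and keep the other assumptions (convexity, bounded range, closed feasible set, non-negative diagonal). Then the theorem is true if and only if $\lambda<\lambda_n$, where $\lambda_n$ is given by an explicit recursion:
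\[
\lambda_1=1,\quad \lambda_2=\frac{\sqrt3}{2},\quad \lambda_3=\frac45,\quad
\lambda_n=\frac12+(1+o(1))\Bigl(\frac{\pi}{4n}\Bigr)^{2/3}.
\]
For fixed points of self-maps of compact convex sets with compact convex values, the threshold is $1/2$ in infinite-dimensional Hilbert spaces. It is at least $3-2\sqrt2$ in every normed space, with equality in $\ell_1$ and $c_0$. In contrast, the Minty and KKM theorems of the same authors fail for every $\lambda>0$ when $n\geq2$.
\bigskip

\noindent{\bf Keywords}: Quasi-equilibrium problem,~Projected solution,~Lower semicontinuity,~Fixed point,~Sharp constant
\bigskip

\noindent{\bf MSC (2020)}: 49J40,~47H10,~54C60,~90C33
\end{abstract}

\section{Introduction}

Consider a non-empty set $C\subset\R^n$, a set-valued map $K:C\tos\R^n$ and a bifunction $f:\R^n\times\R^n\to\R$. The \emph{quasi-equilibrium problem} asks to
\begin{align}\label{QEP}
\mbox{find }x\in C\mbox{ with }x\in K(x)\mbox{ and }f(x,y)\geq0\mbox{ for every }y\in K(x).\tag{QEP}
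\end{align}
For $K\equiv C$ this is the equilibrium problem of \cite{BO}. When the values of $K$ leave $C$, there may be no point with $x\in K(x)$. Adapting an idea of Aussel, Sultana and Vetrivel \cite{ASV}, Cotrina and Z\'u\~niga \cite{CZ} call $x\in C$ a \emph{projected solution} of \eqref{QEP} if $x$ is a nearest point of $C$ to some $z\in K(x)$ such that $f(z,y)\geq0$ for every $y\in K(x)$.

Their main result, \cite[Theorem 4.1]{CZ}, extends a theorem of Cubiotti \cite{Cu} and rests on Michael's selection theorem \cite{Mi1}. Apart from the closedness of the feasible set, its only continuity assumption is the lower semicontinuity of two convex-valued maps: the constraint map and the map of improving points. Castellani, Giuli and Latini \cite{CGL} later relaxed the compactness of $C$. Bueno and Cotrina \cite{BC} treated games in Banach spaces under a weak continuity condition of a different kind, and an iterative approach in normed spaces is given in \cite{BMR}.

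We ask how much lower semicontinuity the theorem needs. A map $\Phi$ will be called \emph{$\lambda$-lower semicontinuous} if
\begin{align}\label{lsc}
\limsup_{x'\to x}\,\dist(y,\Phi(x'))\leq\lambda\|y-x\|\quad\mbox{whenever }y\in\Phi(x).
\end{align}
The case $\lambda=0$ is lower semicontinuity. If $\lambda=\sin\theta$, then the point $y$, seen from $x$, may jump through an angle $\theta$. Such a map need not have a continuous selection.

We show that, under its remaining assumptions, the theorem of Cotrina and Z\'u\~niga holds for all $\lambda$ below an explicit constant $\lambda_n$ (Theorem \ref{main}), and we construct counterexamples with $\lambda=\lambda_n$ in every dimension (Theorem \ref{sharp}). The constants decrease to $1/2$ at the rate $n^{-2/3}$. So jumps of $30^\circ$ are allowed in all Euclidean spaces $\R^n$, and no larger angle has this property. The proof builds a field of directions by projecting successively onto cones. A recursion bounds the loss at each projection, and the counterexamples follow the same recursion with equality.

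The method also gives the fixed point threshold, for maps with compact convex values, in Hilbert spaces and for the worst possible norm (Theorem \ref{normed}). In infinite dimensions we do not decide what happens at the threshold itself. The Minty and KKM theorems of \cite{CZ}, where the values need not be convex, behave differently: for $n\geq2$ they allow no $\lambda>0$ (Proposition \ref{minty}).

Fixed points of discontinuous maps have a long history. Klee \cite{Kl} and Cromme and Diener \cite{CD} bound the absolute size of the jumps and obtain approximate fixed points. Exact fixed points are obtained by Herings, van der Laan, Talman and Yang \cite{HLTY} for maps that locally preserve direction, by Bich \cite{Bi} for half-continuous maps, and by He and Yannelis \cite{HY} for maps that locally contain a convex-valued map with closed graph. A single-valued map that satisfies \eqref{lsc} with $\lambda<1$ is half-continuous, so the smaller constants found here are a set-valued phenomenon. We are not aware of earlier work on condition \eqref{lsc} for set-valued maps. Two devices that we use are classical: building a map by induction over a cover, as in \cite{Mi2}, and labelling the points of a cube by the signs of their coordinates, in the spirit of \cite{Ku}.

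Section \ref{preli} fixes the notation and the results that we quote. In Section \ref{constants} we define and estimate $\lambda_n$. Section \ref{results} contains the existence theorems and the counterexamples. Section \ref{applications} deals with quasi-optimization, quasi-variational inequalities and generalized Nash games.

\section{Basic definitions and preliminaries}\label{preli}

Throughout, $X$ is a real normed space and $S$ is its unit sphere. The space $\R^n$ carries the Euclidean norm unless another norm is specified. We write $\widehat w=w/\|w\|$ for $w\neq0$, and we put $\dist(y,\emptyset)=+\infty$. In a Hilbert space, $P_C$ is the projection onto a non-empty closed convex set $C$.

\begin{definition}
Let $A\subset X$ and $\lambda\geq0$. A map $\Phi:A\tos X$ is \emph{$\lambda$-lower semicontinuous ($\lambda$-lsc)} if \eqref{lsc} holds for all $x\in A$, with $x'$ ranging over $A$.
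\end{definition}

This property is preserved when $\lambda$ is increased and when $\Phi$ is restricted to a subset.

\begin{remark}\label{compose}
Let $C\subset\R^n$ be non-empty, closed and convex, and let $K:C\tos\R^n$. The map $K\circ P_C$ is $\lambda$-lsc on $\R^n$ as soon as
\[
\limsup_{x'\to x}\,\dist(y,K(x'))\leq\lambda\dist\bigl(y,P_C^{-1}(x)\bigr)\quad\mbox{for all }x\in C,~y\in K(x).
\]
This holds if $K$ is lower semicontinuous. It also holds if $K$ is a $\lambda$-lsc self-map of $C$, because $\|y-P_C(z)\|\leq\|y-z\|$ for $y\in C$.
\end{remark}

By a \emph{cone} we mean a closed convex cone with vertex at the origin. The distance to a cone is a sublinear function. For two cones $\Gamma,\Delta$ and $\mu\geq0$, we write
\[
\Gamma\preceq_\mu\Delta\quad\mbox{if}\quad\dist(v,\Delta)\leq\mu\|v\|\mbox{ for all }v\in\Gamma.
\]

We shall use three classical theorems, which can be found in \cite[Theorem 2]{Fan}, \cite[Chapter 1]{En} and \cite{Dv}, respectively.

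\begin{theorem}[Ky Fan]\label{fan}
Let $C\subset X$ be non-empty, compact and convex, and let $h:C\to X$ be continuous. Then $\|h(x)-x\|=\dist(h(x),C)$ for some $x\in C$.
\end{theorem}

\begin{theorem}[Covering dimension]\label{cover}
If open sets $V_1,\dots,V_m$ cover a compact set $C\subset\R^n$, then there are relatively open sets $U_i\subset V_i\cap C$ that cover $C$, such that no point lies in more than $n+1$ of them.
\end{theorem}

\begin{theorem}[Dvoretzky]\label{dvo}
If $X$ is infinite-dimensional, then for all $n\geq1$ and $\eta>0$ there is a linear map $L:\R^n\to X$ with $\|y\|\leq\|Ly\|\leq(1+\eta)\|y\|$ for all $y$.
\end{theorem}

\section{Critical constants}\label{constants}

For $1/2\leq\lambda\leq\rho\leq1$, put
\[
\gamma_\lambda(\rho)=\frac{\lambda}{\rho}-\sqrt{1-\rho^2}\qquad\mbox{and}\qquad F_\lambda(\rho)=\sqrt{\rho^2+\gamma_\lambda(\rho)^2}.
\]
Since $\rho\sqrt{1-\rho^2}\leq1/2$, we have $\gamma_\lambda(\rho)\geq0$, with strict inequality if $\lambda>1/2$. Expanding the square gives
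\begin{align}\label{identity}
F_\lambda(\rho)^2=\lambda^2+\Bigl(1-\frac{\lambda\sqrt{1-\rho^2}}{\rho}\Bigr)^2.
\end{align}
The expression in brackets lies in $[0,1]$ and increases with $\rho$. Hence $F_\lambda$ is increasing on $[\lambda,1]$. Now define
\[
\rho_1(\lambda)=\lambda,\qquad\rho_{k+1}(\lambda)=\min\{1,F_\lambda(\rho_k(\lambda))\}.
\]
These numbers are non-decreasing in $k$ and continuous in $\lambda$, and $\rho_k(1)=1$. The \emph{critical constant} in dimension $n$ is
\[
\lambda_n=\min\{\lambda\in[1/2,1]:~\rho_n(\lambda)=1\}.
\]

\begin{proposition}\label{basic}
The following hold.
\begin{enumerate}
\item $\rho_k(1/2)\leq1/\sqrt2$ for all $k$. In particular $\lambda_n>1/2$.
\item If $\lambda=\lambda_n$ and $1\leq k<n$, then $\rho_k(\lambda)<1$ and $\rho_{k+1}(\lambda)=F_\lambda(\rho_k(\lambda))$. In particular, $(\lambda_n)$ is strictly decreasing.
\item $\lambda_1=1$, $\lambda_2=\sqrt3/2$ and $\lambda_3=4/5$.
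\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item The function $F_{1/2}$ is increasing and fixes $1/\sqrt2$.
\item For $1/2\leq\lambda<\lambda_n$ we have $\rho_{k+1}(\lambda)\leq\rho_n(\lambda)<1$, so $\rho_{k+1}(\lambda)=F_\lambda(\rho_k(\lambda))$. By continuity this equality persists at $\lambda_n$. Since $F_\lambda(1)>1$, it forces $\rho_k(\lambda_n)<1$. Finally, $\lambda_n\leq\lambda_{n-1}$ because $\rho_n\geq\rho_{n-1}$, and $\lambda_n\neq\lambda_{n-1}$ because $\rho_{n-1}(\lambda_n)<1$.
\item The value of $\lambda_1$ is clear. Write $\lambda=\sin\theta$ with $\theta\in[\pi/6,\pi/2]$. Then $F_\lambda(\lambda)=2\sin(\theta/2)$, which gives $\lambda_2$. Next, $F_\lambda(\rho)=1$ if and only if $\lambda=2\rho\sqrt{1-\rho^2}$. For $\rho=2\sin(\theta/2)$ this means $\sin^2(\theta/2)=1/5$, that is, $\lambda=4/5$.\qedhere
\end{enumerate}
\end{proof}

For $\lambda$ close to $1/2$, the recursion spends most of its steps near $1/\sqrt2$. Counting these steps gives the rate of convergence.

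\begin{proposition}\label{asymptotic}
$\displaystyle\lim_{n\to\infty}n\,(\lambda_n-1/2)^{3/2}=\pi/4$.
\end{proposition}
\begin{proof}
Put $\varepsilon=\lambda_n-1/2$ and $t_k=\rho_k(\lambda_n)^2-1/2$, so that $-1/4\leq t_1\leq\dots\leq t_n=1/2$. By Proposition \ref{basic}, $t_{k+1}=t_k+d(t_k)$ for $k<n$, where
\[
d(t)=\frac{\bigl(\varepsilon+\frac12-\sqrt{\frac14-t^2}\,\bigr)^2}{\frac12+t}.
\]
Let $s(t)=\sqrt{\varepsilon+t^2}$. On $[-1/4,1/2]$ we have
\[
s(t)^4\leq d(t)\leq16s(t)^4\qquad\mbox{and}\qquad d(t)=2s(t)^4\bigl(1+O(|t|)\bigr).
\]
All implied constants in this proof are absolute. In particular $(n-1)\varepsilon^2\leq3/4$, so $\varepsilon\to0$ and $t_1\to-1/4$.

Fix a small $\delta\in\,]0,1/8[$, and take $n$ so large that $\varepsilon\leq\delta^2$ and $t_1<-\delta$. At most $\delta^{-4}$ indices $k<n$ satisfy $|t_k|\geq\delta$, because each of them has $d(t_k)\geq\delta^4$. Consider any other index $k<n$. Since $s$ is $1$-Lipschitz, $s(t)=s(t_k)(1+O(\delta^3))$ on $[t_k,t_{k+1}]$. Hence
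\[
\int_{t_k}^{t_{k+1}}\frac{dt}{2s(t)^4}=1+O(\delta).
\]
The intervals $[t_k,t_{k+1}]$ with $|t_k|<\delta$ cover $[-\delta/2,\delta/2]$. Indeed, $t+d(t)$ is increasing on $[t_1,1/2]$, so $t_k\leq-\delta$ implies $t_{k+1}\leq-\delta+64\delta^4<-\delta/2$. The integral of $1/(2s^4)$ over $\R$ equals $\pi/(4\varepsilon^{3/2})$, and the part outside $[-\delta/2,\delta/2]$ is $O(\delta^{-3})$. Summing, we obtain
\[
\bigl(1+O(\delta)\bigr)\bigl(n+O(\delta^{-4})\bigr)=\frac{\pi}{4\varepsilon^{3/2}}+O(\delta^{-3}).
\]
Multiply by $\varepsilon^{3/2}$, let $n\to\infty$, and then let $\delta\to0$.
\end{proof}

\section{Main results}\label{results}

Let $C\subset\R^n$ be non-empty, closed and convex, and let $K$ and $f$ be as in \eqref{QEP}. The \emph{feasible set} is
\[
D=\{z\in\R^n:~z\in K(P_C(z))\},
\]
and the map of \emph{improving points} $R:D\tos\R^n$ is
\[
R(z)=\{y\in K(P_C(z)):~f(z,y)<0\}.
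\]
The projected solutions are exactly the points $P_C(z)$ with $z\in D$ and $R(z)=\emptyset$.

\begin{theorem}\label{main}
Let $C\subset\R^n$ be non-empty, closed and convex, and let $0\leq\lambda<\lambda_n$. Suppose that
\begin{enumerate}
\item $K$ has non-empty convex values and $K(C)$ is bounded;
\item $K\circ P_C$ is $\lambda$-lsc;
\item $D$ is closed;
\item $R$ is $\lambda$-lsc and has convex values;
\item $f(z,z)\geq0$ for all $z\in D$.
\end{enumerate}
Then \eqref{QEP} has a projected solution.
\end{theorem}

For $\lambda=0$ and compact $C$ this is \cite[Theorem 4.1]{CZ}, where the set $\{(P_C(z),z):z\in D\}$ is denoted by $\mathrm{Fix}(Q)$. The next result shows that $\lambda_n$ is optimal in each of assumptions 2 and 4, even when the other map is constant.

\begin{theorem}\label{sharp}
For every $n\geq1$, Theorem \ref{main} is false for $\lambda=\lambda_n$. There are counterexamples in which $C$ is a box, $K$ is a self-map with compact values, $D$ is non-empty, $f$ vanishes on the diagonal, and either one of the following holds:
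\begin{enumerate}
\item $f(z,y)=y_n-z_n$ and $R$ is constant;
\item $K$ is constant, and $f(z,\cdot)$ is lower semicontinuous and quasiconvex for all $z$.
\end{enumerate}
\end{theorem}

Theorem \ref{main} will follow from a fixed point theorem.

\begin{theorem}\label{fixed}
Let $C\subset X$ be non-empty, compact and convex. Let $\Phi:C\tos C$ be $\lambda$-lsc with non-empty convex values, which are assumed closed if $X$ is infinite-dimensional. Then $\Phi$ has a fixed point in each of the following cases:
\begin{itemize}
\item[(a)] $X$ is the Euclidean space $\R^n$ and $\lambda<\lambda_n$;
\item[(b)] $X$ is a Hilbert space and $\lambda<1/2$;
\item[(c)] $X$ is any normed space and $\lambda<3-2\sqrt2$.
\end{itemize}
\end{theorem}

Its proof needs two lemmas. To treat the three cases together, we fix a number $\mu>\lambda$ and define $\sigma_k$ and $\sigma$ as follows.
\[
\begin{array}{llll}
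\mbox{(a)}&1/2\leq\mu<\lambda_n,&\sigma_k=\rho_k(\mu),&\sigma=\rho_n(\mu);\\
\mbox{(b)}&\mu=1/2,&\sigma_k=\rho_k(1/2),&\sigma=1/\sqrt2;\\
\mbox{(c)}&\mu<3-2\sqrt2,&\sigma_k=\sqrt2-1,&\sigma=\sqrt2-1.
\end{array}
\]
In each case $\mu\leq\sigma_1\leq\sigma_2\leq\cdots$ and $\sigma<1$. Moreover, $\sigma_k\leq\sigma$ for $k\leq n$ in case (a), and for all $k$ in the other cases.

The first lemma moves a direction into a cone $\Gamma$, while controlling its distance to every cone that nearly contains $\Gamma$.

\begin{lemma}\label{step}
Let $\Gamma$ be a cone that is not a linear subspace, and let $\Omega=\{v\in S:\dist(v,\Gamma)\leq\sigma\}$. There are $u\in\Gamma\cap S$ and a continuous map $H:\Omega\times[0,1]\to S$ such that, for all $(v,s)\in\Omega\times[0,1]$:
\begin{enumerate}
\item $\|H(v,s)-v\|\leq4s$ and $\|H(v,s)-u\|\leq12(1-s)$;
\item $\dist(H(v,s),\Gamma)\leq\sigma$;
\item if $\Delta$ is a cone with $\Gamma\preceq_\mu\Delta$, and both $\dist(v,\Gamma)$ and $\dist(v,\Delta)$ are at most $\sigma_k$, then $\dist(H(v,s),\Delta)\leq\sigma_{k+1}$.
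\end{enumerate}
\end{lemma}
\begin{proof}
Choose $u\in\Gamma\cap S$ with $-u\notin\Gamma$. We also need a continuous map $p:\Omega\to\Gamma$. In cases (a) and (b), take $p=P_\Gamma$. In case (c) we have $\sigma(1-\sigma)/(1+\sigma)=3-2\sqrt2>\mu$, so there is $\beta\in\,]\sigma,1[$ with
\begin{align}\label{beta}
\mu(1+\beta)\leq\sigma(1-\beta).
\end{align}
The sets $\{v\in\Omega:\|v-q\|<\beta\}$, for $q\in\Gamma$, form an open cover of $\Omega$. Averaging the points $q$ with a subordinate partition of unity gives a continuous $p$ with $\|v-p(v)\|\leq\beta$.

In all cases $\|v-p(v)\|<1$. Put $H(v,s)=\widehat w$, where
\[
w=\left\lbrace\begin{array}{ll}
(1-2s)v+2s\,p(v),&\mbox{if }s\leq1/2,\\
(2-2s)p(v)+(2s-1)u,&\mbox{if }s\geq1/2.
\end{array}\right.
\]
The first expression is non-zero because $\|v-p(v)\|<1$. The second is non-zero because $p(v)\in\Gamma\setminus\{0\}$ and $-u\notin\Gamma$. Part 1 follows from $\|p(v)\|\leq2$ and the inequality $\|\widehat w-e\|\leq2\|w-e\|$, valid for $e\in S$.

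If $s\geq1/2$, then $w\in\Gamma$, and parts 2 and 3 are clear. So let $w=(1-t)v+tp$, with $t\in[0,1]$ and $p=p(v)$.

\emph{Cases (a) and (b).} Here $p\perp v-p$, so $\|w\|\geq1-t$. Also $\dist(w,\Gamma)\leq(1-t)\sigma$, and part 2 follows. For part 3, put $\rho=\sigma_k$ and $c=\sqrt{1-\rho^2}$, and write $w=av+b\widehat p$ with $a,b\geq0$. Since $\langle v,\widehat p\,\rangle=\|p\|\geq c$, we have
\[
\|w\|^2\geq a^2+b^2+2abc=(a+bc)^2+(b\rho)^2.
\]
By sublinearity and the Cauchy--Schwarz inequality,
\[
\dist(w,\Delta)\leq a\rho+b\mu=\rho\,(a+bc)+\gamma_\mu(\rho)\,b\rho\leq F_\mu(\rho)\|w\|.
\]
Since also $\dist(\widehat w,\Delta)\leq1$, part 3 follows.

\emph{Case (c).} We have $\|p\|\leq1+\beta$ and $\|w\|\geq1-t\beta$. Hence, by \eqref{beta},
\[
\dist(w,\Delta)\leq(1-t)\sigma+t\mu(1+\beta)\leq\sigma(1-t\beta)\leq\sigma\|w\|.
\]
This is part 3, and the choice $\Delta=\Gamma$ gives part 2.
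\end{proof}

The second lemma applies these deformations along an ordered cover.

\begin{lemma}\label{glue}
Let $U_1,\dots,U_m$ be a relatively open cover of $C$. In case (a), suppose that no point lies in more than $n+1$ of these sets. Let $\Gamma_1,\dots,\Gamma_m$ be cones, none of them a linear subspace, such that $\Gamma_i\preceq_\mu\Gamma_j$ whenever $i<j$ and $U_i\cap U_j\neq\emptyset$. Then there is a continuous map $g:C\to S$ such that, for each $x\in C$, some index $j$ satisfies $x\in U_j$ and $\dist(g(x),\Gamma_j)\leq\sigma$.
\end{lemma}
\begin{proof}
Let $\Omega_j,u_j,H_j$ be given by Lemma \ref{step} for $\Gamma_j$. Choose continuous functions $\varphi_j\geq0$ on $C$ with $U_j=\{\varphi_j>0\}$. Put $W_0=\emptyset$ and $W_j=U_1\cup\dots\cup U_j$, and let $k_j(x)$ be the number of indices $i\leq j$ with $x\in U_i$. We construct by induction continuous maps $g_j:W_j\to S$ such that
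\begin{align}\label{induction}
\dist(g_j(x),\Gamma_l)\leq\sigma_{k_j(x)}\quad\mbox{whenever }l>j\mbox{ and }x\in W_j\cap U_l.
\end{align}
There is nothing to do for $j=0$. Suppose that $g_{j-1}$ is given. If $x\in W_{j-1}\cap U_j$, then $\sigma_{k_{j-1}(x)}\leq\sigma$; in case (a) this holds because $k_{j-1}(x)\leq n$. Hence $g_{j-1}(x)\in\Omega_j$ by \eqref{induction}. With $s_j=\varphi_j/(\varphi_1+\dots+\varphi_j)$, we may therefore define
\[
g_j(x)=\left\lbrace\begin{array}{ll}
g_{j-1}(x),&\mbox{if }x\in W_{j-1}\setminus U_j,\\
u_j,&\mbox{if }x\in U_j\setminus W_{j-1},\\
H_j(g_{j-1}(x),s_j(x)),&\mbox{if }x\in W_{j-1}\cap U_j.
\end{array}\right.
\]
The function $s_j$ is continuous on $W_j$. It equals $0$ on the first set and $1$ on the second. So $g_j$ is continuous by part 1 of Lemma \ref{step}.

On the first set, \eqref{induction} is inherited from $g_{j-1}$. On the other two sets, $x\in U_j\cap U_l$ gives $\Gamma_j\preceq_\mu\Gamma_l$. Then \eqref{induction} follows from $\mu\leq\sigma_1$ on the second set, and from part 3 of Lemma \ref{step} on the third.

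Take $g=g_m$. If $j$ is the largest index with $x\in U_j$, then $g(x)=g_j(x)$, and part 2 of Lemma \ref{step} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Suppose that $\Phi$ has no fixed point. For $x\in C$, let $\Gamma(x)$ and $T_C(x)$ be the cones generated by $\Phi(x)-x$ and $C-x$, respectively.

Some continuous linear functional is non-negative on $\Phi(x)-x$ and not identically zero there. This follows from proper separation \cite[Theorem 11.3]{Ro} in finite dimensions, and from strict separation when $\Phi(x)$ is closed. Hence $\Gamma(x)$ is not a linear subspace. Moreover, the unit vectors $\widehat{y-x}$, for $y\in\Phi(x)$, form a dense subset of $\Gamma(x)\cap S$. This subset is totally bounded, because either $X$ is finite-dimensional or $\Phi(x)$ is compact.

Fix $\varepsilon>0$ with $\lambda+2\varepsilon\leq\mu$ and $\sigma+4\varepsilon<1$. For each $x$, choose a finite set $Y_x\subset\Phi(x)$ whose directions $\widehat{y-x}$ are $\varepsilon$-dense in $\Gamma(x)\cap S$. There is $r(x)>0$ such that, for $y\in Y_x$ and $x'\in C$ with $\|x'-x\|<2r(x)$,
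\begin{align*}
\dist(y-x,\Gamma(x'))&\leq\dist(y,\Phi(x'))+\|x-x'\|\leq(\lambda+\varepsilon)\|y-x\|,\\
\dist(y-x,T_C(x'))&\leq\|x-x'\|\leq\varepsilon\|y-x\|.
\end{align*}
Consequently,
\begin{align}\label{local}
\Gamma(x)\preceq_\mu\Gamma(x')\quad\mbox{and}\quad\Gamma(x)\preceq_{2\varepsilon}T_C(x')\quad\mbox{if }\|x'-x\|<2r(x).
\end{align}

Cover $C$ by finitely many open balls $V_i$ with centres $x^i\in C$ and radii $r(x^i)$, numbered so that $r(x^1)\geq\dots\geq r(x^m)$. If $i<j$ and $V_i$ meets $V_j$, then $\|x^i-x^j\|<2r(x^i)$, so $\Gamma(x^i)\preceq_\mu\Gamma(x^j)$. In case (a), let the sets $U_i$ be given by Theorem \ref{cover}. Otherwise put $U_i=V_i\cap C$.

Let $g$ be given by Lemma \ref{glue} for the cones $\Gamma(x^i)$. For each $x\in C$ there is $j$ with $x\in V_j$ and $\dist(g(x),\Gamma(x^j))\leq\sigma$. This distance is approached by vectors of norm at most $2$. So the second relation in \eqref{local} gives
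\[
\dist(g(x),T_C(x))\leq\sigma+4\varepsilon<1\quad\mbox{for all }x\in C.
\]
Now apply Theorem \ref{fan} to $h(x)=x+g(x)$. For some $x\in C$, the origin minimizes $w\mapsto\|g(x)-w\|$ over $C-x$. By convexity and continuity, it also minimizes this function over $T_C(x)$. Thus $\dist(g(x),T_C(x))=1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We follow the reduction used in \cite{Cu,CZ}. Suppose that $R$ has non-empty values. The closed convex hull $B$ of $K(C)$ is compact and contains $D$. Define $\Phi:B\tos B$ by $\Phi=R$ on $D$ and $\Phi=K\circ P_C$ on $B\setminus D$.

Condition \eqref{lsc} holds at the points of $B\setminus D$ by assumptions 2 and 3. If $z\in D$ and $y\in R(z)$, then also $y\in K(P_C(z))$. So assumption 4 controls the nearby points of $D$, and assumption 2 controls the others. Hence $\Phi$ is $\lambda$-lsc, and by Theorem \ref{fixed} it has a fixed point $z$. Since $\Phi(z)\subset K(P_C(z))$, we get $z\in D$. Then $z\in R(z)$, contrary to assumption 5.
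\end{proof}

We turn to the counterexamples. Those for Theorems \ref{sharp} and \ref{normed} come from one construction. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and put $\pi_jy=\sum_{l\geq j}y_le_l$, with $\pi_{n+1}=0$. Given numbers $a_j,c_j\in\,]0,1]$ and $\kappa_j\in[0,1]$, for $1\leq j\leq n$, define
\[
w^0=(c_1,\dots,c_n),\qquad w^j=-a_je_j+\pi_{j+1}w^0,\qquad b^j=\pi_jw^0-\kappa_jw^j.
\]

\begin{lemma}\label{cube}
Suppose that a norm on $\R^n$ satisfies, for $1\leq j\leq n$,
\begin{enumerate}
\item $\|w^0\|\geq1$, and $\|v\|\geq1$ whenever $\pi_jv=w^j$;
\item $\|b^j\|\leq\lambda$.
\end{enumerate}
Then there is a self-map $\Phi$ of $I=[-1,1]^n$ that is $\lambda$-lsc for this norm, has non-empty compact convex values, and has no fixed point.
\end{lemma}
\begin{proof}
For $x\in I$, let $j(x)$ be the largest index $j$ with $x_j>0$, and let $j(x)=0$ if there is none. If $j(x)=0$, put $\Phi(x)=\{x+w^0\}\subset I$. If $j(x)=j\geq1$, put
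\[
\Phi(x)=\{y\in I:~\pi_j(y-x)=tw^j\mbox{ for some }t\in[x_j,1]\}.
\]
In this case $x_j>0$ and $x_l\leq0$ for $l>j$, so $\pi_jx+tw^j\in I$ for all $t\in[0,1]$. Thus $\Phi(x)$ is the product of $[-1,1]^{j-1}$ and a closed segment. Each $y\in\Phi(x)$ has a parameter $t>0$, which we take to be $1$ if $j(x)=0$. By assumption 1, $\|y-x\|\geq t$. In particular, $\Phi$ has no fixed point.

Let $y\in\Phi(x)$ have parameter $t$, let $i=j(x)$, and let $x^k\to x$ in $I$. To check \eqref{lsc}, we may assume that $j(x^k)$ has a constant value $j$. Necessarily $j\geq i$. The case $j=0$ is clear. For $j\geq1$ and any $t_k\in[x^k_j,1]$, we have
\[
y^k:=(y-\pi_jy)+\pi_jx^k+t_kw^j\in\Phi(x^k).
\]
If $j=i$, take $t_k=\max\{t,x^k_j\}$. Then $t_k\to t$ and $y^k\to y$. If $j>i$, then $x_j\leq0<x^k_j$, so $x^k_j\to0$. Take $t_k=\max\{\kappa_jt,x^k_j\}$, which tends to $\kappa_jt$. Since $\pi_j(y-x)=t\pi_jw^0$, we obtain
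\[
y-y^k=\pi_j(y-x^k)-t_kw^j\longrightarrow tb^j.
\]
Finally, $\|tb^j\|\leq\lambda t\leq\lambda\|y-x\|$.
\end{proof}

\begin{proposition}\label{euclid}
For the Euclidean norm, the assumptions of Lemma \ref{cube} can be met with $\lambda=\lambda_n$ and $a_n=1$.
\end{proposition}
\begin{proof}
Write $\lambda=\lambda_n$ and $\rho_k=\rho_k(\lambda_n)$. Put $a_n=1$, $c_n=\lambda$ and $\kappa_n=0$. For $j<n$, put
\[
a_j=\sqrt{1-\rho_{n-j}^2},\qquad c_j=\gamma_\lambda(\rho_{n-j}),\qquad\kappa_j=1-\frac{\lambda a_j}{\rho_{n-j}}.
\]
By Proposition \ref{basic}, $a_j$ and $c_j$ are positive, and $\kappa_j\in[0,1]$ because $\lambda\leq\rho_{n-j}$. The same proposition gives $\|\pi_jw^0\|=\rho_{n+1-j}$ by downward induction on $j$. Hence $\|w^0\|=1$, so $c_j\leq1$, and $\|w^j\|=1$ for all $j$. Assumption 1 follows, since $\pi_j$ is an orthogonal projection.

Clearly $\|b^n\|=\lambda$. For $j<n$ we have $\langle\pi_jw^0,w^j\rangle=\rho_{n-j}^2-a_jc_j=\kappa_j$. Therefore, by \eqref{identity},
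\[
\|b^j\|^2=\rho_{n+1-j}^2-\kappa_j^2=\lambda^2.\qedhere
\]
\end{proof}

For instance, when $n=2$ the three directions are $w^0=(\frac12,\frac{\sqrt3}{2})$, $w^1=(-\frac12,\frac{\sqrt3}{2})$ and $w^2=(0,-1)$.

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $\Phi:I\tos I$ be the $\lambda_n$-lsc map given by Lemma \ref{cube} and Proposition \ref{euclid}. In both examples $K$ is a self-map, so $D$ is its set of fixed points.
\begin{enumerate}
\item Let $C=[-1,1]^{n-1}\times[-1,2]$ and $f(z,y)=y_n-z_n$. Put
\[
K(x)=\left\lbrace\begin{array}{ll}
\Phi(x),&\mbox{if }x_n\leq0,\\
{[-1,1]^{n-1}}\times[-1,\max\{0,2x_n-2\}],&\mbox{if }x_n>0.
\end{array}\right.
\]
This map is continuous where $x_n>0$. Since $a_n=1$, we have $K(x)\supset\Phi(x)$ for all $x\in I$. Hence $K$ is $\lambda_n$-lsc, and assumption 2 holds by Remark \ref{compose}. Finally, $D=\{z\in C:z_n=2\}$, and $R(z)=\{y\in C:y_n<2\}\neq\emptyset$ for all $z\in D$.
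\item Let $C=I$ and $K\equiv I$. Put $f(z,y)=-1$ if $z\in I$ and $y\in\Phi(z)$, and $f(z,y)=0$ otherwise. Then $D=I$, and $R=\Phi$ has non-empty values.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Requiring $f(z,\cdot)$ to be convex does not raise the threshold. In the second example, fix $\eta\in\,]0,1[$ and use instead
\[
f(z,y)=\dist(y,\Phi(z))-\eta\dist(z,\Phi(z))\quad\mbox{for }z\in I.
\]
Then $f(z,z)>0$ and $R(z)\supset\Phi(z)$. Each $y\in R(z)$ lies within $\eta\|y'-z\|$ of some $y'\in\Phi(z)$, and so $\|y-z\|\geq(1-\eta)\|y'-z\|$. Hence $R$ is $\lambda$-lsc for $\lambda=(\lambda_n+\eta)/(1-\eta)$, which tends to $\lambda_n$ as $\eta\to0$.
\end{remark}

The constants in cases (b) and (c) of Theorem \ref{fixed} are also optimal. Let $\tau(X)$ be the supremum of the numbers $\lambda$ such that every $\lambda$-lsc self-map of a non-empty compact convex subset of $X$, with non-empty compact convex values, has a fixed point. We have shown that $\tau(\R^n)=\lambda_n$.

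\begin{theorem}\label{normed}
Every normed space $X$ satisfies $\tau(X)\geq3-2\sqrt2$. Moreover:
\begin{enumerate}
\item if $X$ is infinite-dimensional, then $\tau(X)\leq1/2$, with equality for Hilbert spaces;
\item if $X$ contains an isometric copy of $\ell_1^n$ for every $n$, then $\tau(X)=3-2\sqrt2$. This applies to $\ell_1$, $c_0$, $L^1[0,1]$ and $C[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are in Theorem \ref{fixed}. For part 1, transport the map of Proposition \ref{euclid} by the embedding $L$ of Theorem \ref{dvo}. The result is $(1+\eta)\lambda_n$-lsc and has no fixed point. Since $\lambda_n\to1/2$ and $\eta$ is arbitrary, $\tau(X)\leq1/2$.

For part 2, let $N\geq2$ be an integer, $n=N^2$ and $\lambda=3-2\sqrt2+2/N$. Put
\[
r_j=\frac{n-j}{n},\qquad c_j=\frac1n,\qquad a_j=\frac{1-r_j}{N},\qquad\kappa_j=\frac{2r_j}{1+r_j}.
\]
Consider the functionals
\[
\phi_0(y)=\sum_{l=1}^ny_l,\qquad\phi_i(y)=\sum_{l>i}y_l-Ny_i\quad(1\leq i\leq n),
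\]
and the norm $|y|=\max_{0\leq i\leq n}|\phi_i(y)|$. We have $\phi_0(w^0)=1$, and $\phi_j(v)=r_j+Na_j=1$ whenever $\pi_jv=w^j$. So assumption 1 of Lemma \ref{cube} holds for $|\cdot|$. Next,
\[
b^j=\Bigl(\frac1n+\kappa_ja_j\Bigr)e_j+(1-\kappa_j)\pi_{j+1}w^0.
\]
Put
\[
\beta_j=(1-\kappa_j)r_j=\frac{r_j(1-r_j)}{1+r_j}=3-(1+r_j)-\frac{2}{1+r_j}\leq3-2\sqrt2.
\]
Since $\kappa_j(1-r_j)=2\beta_j$, we find
\[
\phi_i(b^j)=\left\lbrace\begin{array}{ll}
\beta_j+1/n+\kappa_ja_j,&\mbox{if }i<j,\\
-\beta_j-1/N,&\mbox{if }i=j,\\
(1-\kappa_j)(r_i-1/N),&\mbox{if }i>j.
\end{array}\right.
\]
The last value lies in $[-1/N,\beta_j]$. Hence $|b^j|\leq\lambda$ for all $j$.

The vectors $b^j$ form a triangular basis of $\R^n$. The norm
\[
\Bigl\|\sum_jt_jb^j\Bigr\|=\lambda\sum_j|t_j|
\]
makes $\R^n$ isometric to $\ell_1^n$. It dominates $|\cdot|$ and has $\|b^j\|=\lambda$, so it satisfies both assumptions of Lemma \ref{cube}. Thus $\tau(X)\leq3-2\sqrt2+2/N$ for every $N$. The four listed spaces contain either every $\ell_1^n$ or every $\ell_\infty^n$, and $\ell_1^n$ embeds isometrically in $\ell_\infty^{2^n}$.
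\end{proof}

We close this section with two results of \cite{CZ} in which the values need not be convex. The first is \cite[Theorem 4.5]{CZ}. Let $C$ be compact, let assumptions 1--3 of Theorem \ref{main} hold with $\lambda=0$, and let $f$ be properly quasimonotone; that is, $\min_if(y^i,z)\leq0$ whenever $z\in\co\{y^1,\dots,y^m\}$. If
\[
G(z)=\{y\in K(P_C(z)):~f(y,z)>0\}
\]
is lower semicontinuous on $D$, then $G(z)=\emptyset$ for some $z\in D$. This gives a projected solution of the Minty problem.

The second is \cite[Theorem 4.9]{CZ}, which we state for a non-empty compact convex set $C$. Let $T:C\tos C$ be a KKM map; that is, $\co(Y)\subset\bigcup_{y\in Y}T(y)$ for all finite $Y\subset C$. If $G(z)=\{y\in C:z\notin T(y)\}$ is lower semicontinuous, then $\bigcap_{y\in C}T(y)\neq\emptyset$.

\begin{proposition}\label{minty}
Let $n\geq2$ and $\lambda>0$. Both results become false if $G$ is only assumed to be $\lambda$-lsc, even when its values have at most two points.
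\end{proposition}
\begin{proof}
We may assume that $\lambda\leq1$. On $C=[-1,1]^n$, put $s(z)=-1$ if $z_2>0$ and $s(z)=1$ otherwise. Define
\[
G(z)=\Bigl\{z+(t-z_1)e_1+\frac\lambda2\,s(z)\,|t-z_1|\,e_2:~t\in\{-1,1\},~t\neq z_1\Bigr\}.
\]
This is a non-empty subset of $C$. Let $y\in G(z)$ have parameter $t$. For $z'$ close to $z$, the point of $G(z')$ with the same parameter is at distance at most $\lambda|t-z_1|+o(1)$ from $y$. Since $|t-z_1|\leq\|y-z\|$, the map $G$ is $\lambda$-lsc. Moreover, $s(z)(y_2-z_2)>0$ for all $y\in G(z)$, so $z\notin\co(G(z))$.

For the first result, take $K\equiv C$. Put $f(y,z)=1$ if $z\in C$ and $y\in G(z)$, and $f(y,z)=0$ otherwise. For the second, take $T(y)=\{z\in C:y\notin G(z)\}$. Since $z\notin\co(G(z))$, the bifunction $f$ is properly quasimonotone and $T$ is a KKM map. Both conclusions fail, because $G$ has non-empty values.
\end{proof}

The reason for this contrast is that passing to convex hulls preserves lower semicontinuity, but does not preserve \eqref{lsc} when $\lambda>0$.

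\section{Applications}\label{applications}

For continuous bifunctions, Theorem \ref{main} allows the constraint map to jump at all points outside $P_C(D)$.

\begin{corollary}\label{continuous}
Let $C\subset\R^n$ be non-empty, closed and convex. Suppose that assumptions 1--3 of Theorem \ref{main} hold for some $\lambda<\lambda_n$, and that $K$ is lower semicontinuous at each point of $P_C(D)$. If $f$ is continuous, quasiconvex in its second argument and non-negative on the diagonal, then \eqref{QEP} has a projected solution.
\end{corollary}
\begin{proof}
The values of $R$ are convex. Let $z^k\to z$ in $D$ and $y\in R(z)$. There are $y^k\in K(P_C(z^k))$ with $y^k\to y$, and $f(z^k,y^k)<0$ for large $k$. So $R$ is $0$-lsc, and Theorem \ref{main} applies.
\end{proof}

By the reformulations in \cite[Section 5]{CZ}, these assumptions on $C$ and $K$ give projected solutions of the following problems.
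\begin{itemize}
\item \emph{Quasi-optimization} with a continuous quasiconvex objective $h$. Take $f(z,y)=h(y)-h(z)$.
\item \emph{Quasi-variational inequalities} with a continuous operator $T:\R^n\to\R^n$. Take $f(z,y)=\langle T(z),y-z\rangle$.
\item \emph{Generalized Nash games} with continuous losses $\theta_\nu$, each convex in its player's own variable. Here $K$ is the product of the players' constraint maps, and
\[
f(z,y)=\sum_\nu\bigl(\theta_\nu(y^\nu,z^{-\nu})-\theta_\nu(z)\bigr).
\]
\end{itemize}

\begin{remark}
In the first example of Theorem \ref{sharp}, the map $K$ is continuous near $D$, and $f$ corresponds both to the linear objective $h(y)=y_n$ and to the constant operator $T\equiv e_n$. Hence $\lambda_n$ is optimal for the first two problems. We do not know whether it is optimal for games, where $K$ has a product structure. We also do not know whether cases (b) and (c) of Theorem \ref{fixed} remain true in infinite dimensions for $\lambda=1/2$ and $\lambda=3-2\sqrt2$, respectively.
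\end{remark}

\end{document}
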